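# Can Any One-Shot Fusion Rule Solve Federated Inverse Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with a common objective and different private dynamics would like to learn a shared reward from a single upload each. Recent work asks whether the server should fuse these uploads by averaging or by optimal transport. This paper shows that, in the worst case, no fusion rule succeeds with polynomially many clients unless the uploads are nearly as large as the state–action space.

For deterministic environments with horizon $H$ and $n=\mathrm{poly}(H)$ state–action pairs, every one-shot protocol that reveals at most $n^{1-\delta}$ bits about each client's dynamics needs $2^{\Omega(\delta H)}$ demonstrations to avoid a loss linear in $H$. This holds even if the demonstrations themselves are disclosed. The bound is tight in two respects: $2^{O(H)}$ clients suffice with parameter-sized messages, and polynomially many suffice with $n\cdot\mathrm{poly}(H,\log n)$ bits. We also prove that no constant number of rounds allows a shared reward to be learned from polynomially many short uploads.

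## 1. Introduction

A robot watching an expert learns little about the parts of its environment that the expert avoids. In a fleet, other robots may have seen those parts, so the fleet's combined experience can determine a reward that no member could learn alone. Federated inverse reinforcement learning (IRL) tries to obtain this reward without collecting the robots' environments.

Millard and Baheri (2026) propose doing so in one step. Each client runs Maximum Entropy (MaxEnt) IRL and uploads its parameters. The server computes a Wasserstein barycenter of the resulting rewards on the $n$ shared state–action pairs. The goal is a reward that transfers to a new environment from the same population. Their guarantee assumes that the local rewards are already close to the true one. It leaves open the case that motivates federation, in which no single client can identify the reward.

We resolve this case for all fusion rules at once. The obstacle is a confound. When an expert avoids a route, either its destination is undesirable or the route is poor in that particular environment. Deciding between these explanations requires the client's own dynamics together with reward information held by other clients. We show that a short message, written without that information, preserves only an exponentially small trace of the answer. The results are:

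1. **An exponential lower bound.** With uploads of $n^{1-\delta}$ bits, one-shot federated MaxEnt IRL needs $2^{\Omega(\delta H)}$ demonstrations (Theorem 1). For optimal experts, even unlimited demonstrations per client do not remove the need for long uploads (Theorem 2).
2. **Matching protocols.** The exponent is of the right order, and the message length at which polynomially many clients suffice is $n$, up to lower-order factors (Theorem 3).
3. **A limit on interaction.** Learning a shared reward in $T$ rounds needs $2^{\Omega(\delta H^{1/(T+1)})}$ demonstrations (Theorem 4).

## 2. Related Work

We use the MaxEnt model of Ziebart et al. (2008) and the performance criterion of Abbeel and Ng (2004). Demonstrations under several dynamics can identify a reward (Cao et al., 2021) and make it transferable (Schlaginhaufen and Kamgarpour, 2024; Villin et al., 2026). Fast statistical rates are also known (Schlaginhaufen and Kamgarpour, 2026). These results assume one learner with access to the dynamics. Parameter averaging (McMahan et al., 2017) and barycentric fusion (Millard and Baheri, 2026) avoid that assumption. We know of no earlier lower bound for arbitrary federated IRL protocols.

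Arjevani and Shamir (2015) show that one-round optimization of quadratics in dimension $d$ needs $\Omega(d^2)$ bits. Exponential costs of non-interactivity were proved for classification by Kasiviswanathan et al. (2011), Daniely and Feldman (2019), and Dagan and Feldman (2020). The last paper is the closest to ours: it also exchanges two moment-matched blocks to hide which explanation of the labels is correct. Those bounds require messages shorter than the parameter vector, since a message of that length can hold a client's entire example. Our messages may be any fixed power of $d$ in length, may include all demonstrations, and may be nearly as long as a description of the dynamics.

The lower bounds build on Špalek's (2008) dual polynomial for OR, Sherstov's (2011) pattern matrices, and the use of hypercontractivity against one-way protocols by Gavinsky et al. (2007). Theorem 4 follows the pattern of pointer chasing (Nisan and Wigderson, 1993). The protocols adapt sampling of alternatives (McFadden, 1978), online inverse optimization (Bärmann et al., 2017), and planning in sampled models (Kearns and Singh, 1999). Their role is to show that the lower bounds are tight.

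## 3. Preliminaries & Problem Formulation

### 3.1 Inverse Reinforcement Learning

**Assumption 1 (Shared structure).** The states, the admissible actions at each state, the initial state, the horizon $H$, and the features $\phi(s,a)\in\mathbb R^d$ are public. There are at most $n$ state–action pairs, and $\|\phi(s,a)\|_1\le1$. The true reward is $\theta^\star\cdot\phi$ for an unknown $\theta^\star\in\Theta=[-1,1]^d$.

Let $\Phi(\tau)$ be the sum of the features along an $H$-step trajectory $\tau$. The return of a policy $\pi$ under a transition kernel $P$ is $J_P(\pi)=\mathbb E_{\pi,P}[\theta^\star\cdot\Phi(\tau)]$. For deterministic $P$, the *MaxEnt expert* samples from $p_{\theta^\star,P}$, where

$$p_{\theta,P}(\tau)=\frac{\exp(\theta\cdot\Phi(\tau))}{Z_P(\theta)}$$

over feasible trajectories. For general $P$, the *optimal expert* chooses uniformly among optimal actions.

### 3.2 Problem Formulation

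An *instance* consists of $\theta^\star$ and an unknown population $\mathcal P$ of kernels. Each of $K$ clients receives an independent $P_i\sim\mathcal P$, which it knows exactly, and $m$ independent expert demonstrations in $P_i$.

In a *one-shot protocol*, all clients send one message simultaneously. Shared randomness is allowed and computation is unlimited. The server outputs any rule $P\mapsto\hat\pi_P$. Planning with a fused reward is one such rule. We measure transfer to a fresh $P\sim\mathcal P$ by

$$\mathrm{Gap}=\mathbb E\big[J_P(\text{expert})-J_P(\hat\pi_P)\big].$$

**Assumption 2 ($B$-bit leakage, $B\ge1$).** Fix a client, the shared randomness, and its demonstrations. There is a measure $\lambda$ of total mass at most $2^B$ such that, for every kernel under which these demonstrations are feasible, the law of the message is at most $\lambda$.

This bounds the maximal leakage of the dynamics (Issa et al., 2020). It holds for $B$-bit messages and for $(B\ln2)$-locally differentially private messages of any length. It continues to hold if the demonstrations are appended to the message.

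### 3.3 Fourier Analysis

For a real function $f$ on a Boolean cube, write $\hat f(U)=\mathbb E[f(x)\prod_{j\in U}x_j]$, with $x$ uniform. The hypercontractive inequality (O'Donnell, 2014, Chapter 9) states that $\sum_U\rho^{|U|}\hat f(U)^2\le\|f\|_{1+\rho}^2$ for $0\le\rho\le1$.

**Lemma 1.** Suppose a message $v$ computed from $x$ has density $f_v(x)\in[0,1]$ with respect to a measure $\lambda$ of mass at most $2^B$. Then

$$\int\Big(\sum_U B^{-|U|}\hat f_v(U)^2\Big)^{1/2}d\lambda(v)\le2 .$$

*Proof.* Take $\rho=1/B$. The integrand is at most $\|f_v\|_{1+\rho}\le(\mathbb Ef_v)^{1/(1+\rho)}$. Since $\int\mathbb Ef_v\,d\lambda=1$, Hölder's inequality bounds the integral by $2^{B\rho/(1+\rho)}\le2$. ∎

## 4. Methodology

This section constructs the hard environments and then describes the matching protocols.

### 4.1 Junctions

We need two random counts with equal low moments, one never zero and the other usually zero.

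**Lemma 2.** For integers $k\ge1$ and $L\ge2$, there are distributions $\nu_{\rm hi},\nu_{\rm lo}$ on $\{0,\dots,Lk^2\}$ with the same first $k$ moments such that $\nu_{\rm hi}(0)=0$ and $\nu_{\rm lo}(0)\ge1-7/L$.

*Proof.* On the $k+2$ nodes $0,1,L,4L,\dots,k^2L$, let $\omega(c)=\prod_{c'\ne c}(c'-c)^{-1}$. Up to sign, $\sum_c\omega(c)f(c)$ is a divided difference of order $k+1$. It therefore vanishes for polynomials of degree at most $k$.

Let $\nu_{\rm lo}$ and $\nu_{\rm hi}$ be the normalized positive and negative parts of $\omega$. Their first $k$ moments agree. Also $\omega(0)>0>\omega(1)$, and

$$\frac{|\omega(Li^2)|}{\omega(0)}=\frac1{Li^2-1}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{1}{Li^2-1}\cdot\frac{2\,k!^2}{(k-i)!\,(k+i)!}\le\frac4{Li^2}.$$

These ratios sum to less than $7/L$. ∎

Fix $k$, $L$, and powers of two $G$ and $M=2^q$ with $Lk^2\le G\le M$. Put $\Delta=192q$. Choose words $C(j,\xi)\in\{0,1\}^\Delta$, indexed by $(j,\xi)\in[M]\times\{\pm1\}$, at pairwise Hamming distance at least $\Delta/4$. A greedy choice succeeds by Hoeffding's inequality, because $2Me^{-\Delta/8}<1$.

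**Dynamics.** A *junction* is a depth-$q$ binary tree in which the agent chooses one of $M$ doors. Door $j$ has two possible *lanes*, $(j,+1)$ and $(j,-1)$, each a chain of $\Delta$ single-action states. A private vector $x\in\{\pm1\}^M$ determines the wiring: door $j$ leads to lane $(j,x_j)$. All lanes end at a common exit.

**Features.** Split the doors into $G$ equal groups. If door $j$ is in group $\ell$, the feature of the $h$-th state of lane $(j,\xi)$ is the unit vector indexed by $(\ell,h,C_h(j,\xi))$. Tree states have zero features. Each junction has its own $2G\Delta$ coordinates.

**Reward.** In each group $\ell$, mark an independent uniformly random lane $(y_\ell,\xi_\ell)$. Set coordinate $(\ell,h,C_h(y_\ell,\xi_\ell))$ of $\theta^\star$ to one for every $\ell$ and $h$, and set the junction's other coordinates to zero. A marked lane pays $\Delta$, and every other lane pays at most $3\Delta/4$.

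**Wiring laws.** Call group $\ell$ a *hit* if $x_{y_\ell}=\xi_\ell$, so that its marked lane is reachable. Given the marks, the *high* law of $x$ draws the number of hits from $\nu_{\rm hi}$ and chooses the set of hit groups uniformly. All other bits are independent and uniform. The *low* law uses $\nu_{\rm lo}$ instead.

### 4.2 The Hard Population

The first action selects one of two *corridors*, $0$ or $1$. Each has its own $k$ junctions, followed by a chain of bonus states and then a zero-reward sink. We use two layouts.

- **Serial.** The agent passes through all $k$ junctions. The bonus chain has length $g=12kq$.
- **Parallel.** A random transition selects one junction uniformly. The bonus chain has length $g=12q$.

Each bonus chain has one feature coordinate of its own. A uniformly random hidden bit $b$ selects the corridor whose bonus states pay one each. The other chain pays nothing. Let $Y$ denote the marks of all $2k$ junctions, so that $(Y,b)$ determines $\theta^\star$.

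To draw a kernel from $\mathcal P_{Y,b}$, first choose $\sigma\in\{0,1\}$ uniformly. Then wire the junctions independently as follows.

| | Corridor $\sigma$ | Corridor $1-\sigma$ |
|---|---|---|
| $\sigma=b$ | high | high |
| $\sigma\ne b$ | high | low |

Call the draw *regular* unless it has a low corridor in which more than $k/2$ junctions contain a hit. For $L\ge28$, a union bound gives

$$\Pr[\text{not regular}]\le2^k(7/L)^{k/2}=(28/L)^{k/2}.\tag{1}$$

In a high corridor every junction offers a marked lane. In a regular low corridor at least half of the junctions lose $\Delta/4$ or more, so its optimal return before the bonus is smaller by at least $2g$. Consequently, **in every regular draw the optimal return of corridor $\sigma$ exceeds that of the other corridor by at least $g$.**

The better corridor is thus uniformly distributed for both values of $b$. All evidence about $b$ lies in the corridor that the expert avoids.

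### 4.3 Two Protocols

Both protocols use one demonstration $\tau_i$ per client.

**Contrastive fusion** applies to deterministic kernels. Client $i$ draws a uniformly random feasible trajectory $\tau_i'$ and sends $\psi_i=\Phi(\tau_i)-\Phi(\tau_i')\in\mathbb R^d$. This vector can be encoded in $2H\lceil\log_2n\rceil$ bits. The server minimizes $\sum_i\ln(1+e^{-\theta\cdot\psi_i})$ over $\Theta$, and the minimizer $\hat\theta$ is deployed as $p_{\hat\theta,P}$.

**Sampled-model fusion** applies to all kernels. Client $i$ sends $\tau_i$ and $N+H$ independent next-state samples for each state–action pair. The first $N$ samples define an empirical kernel $\tilde P_i$. Starting from $\theta_1=0$, the server processes the uploads in order:

1. Compute an optimal policy $\pi_i$ for $\theta_i$ in $\tilde P_i$.
2. Simulate a trajectory $\tau_i'$ of $\pi_i$, using the $h$-th unused sample at step $h$.
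3. Set $\psi_i=\Phi(\tau_i)-\Phi(\tau_i')$ and $\theta_{i+1}=\mathrm{Proj}_\Theta(\theta_i+\alpha\psi_i)$, where $\alpha=\sqrt{d/K}/(2H)$.

The output $\hat\theta$ is drawn uniformly from $\theta_1,\dots,\theta_K$. A new agent plans for $\hat\theta$ as in step 1, using $N$ samples per pair from its own kernel.

## 5. Theoretical Results

### 5.1 One-Shot Lower Bounds

The following lemma covers the serial layout with the MaxEnt expert and the parallel layout with the optimal expert.

**Lemma 3 (The bonus is hidden).** Suppose $GB\le M$, $L\ge28$, and

$$\eta\ge\max\big\{2k(GB/M)^{k/2},\ (28/L)^{k/2}\big\}.$$

Suppose that in every regular draw, some demonstration of the client enters corridor $1-\sigma$ with probability at most $\zeta$. If $K(3\eta+2\zeta)\le1/5$, then every one-shot protocol with $B$-bit leakage satisfies

$$\mathbb E\big[\max_\pi J_P(\pi)-J_P(\hat\pi_P)\big]\ge g/5,$$

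where the expectation includes the random choice of $(Y,b)$.

*Proof.* (1) *One junction.* Let a message be computed from one wiring vector $x$, with densities $f_v$ as in Lemma 1 that do not depend on the marks. Relative to the uniform law, each wiring law has density

$$\sum_{I\subseteq[G]}a_I\prod_{\ell\in I}\xi_\ell x_{y_\ell},\qquad a_I=\mathbb E\prod_{\ell\in I}\xi_\ell x_{y_\ell}\in[-1,1].$$

Given $c$ hits, the probability that $j$ specified groups are all hits is $\binom cj/\binom Gj$, a polynomial of degree $j$ in $c$. So $a_I$ depends only on the first $|I|$ moments of $c$. By Lemma 2, the high and low coefficients agree when $|I|\le k$. The two message densities at $v$ therefore differ by

$$D_v=\sum_{|I|>k}(a_I^{\rm hi}-a_I^{\rm lo})\Big(\prod_{\ell\in I}\xi_\ell\Big)\hat f_v(\{y_\ell:\ell\in I\}).$$

The sign products are orthonormal over the random $\xi$. A set $U$ of doors equals $\{y_\ell:\ell\in I\}$ for at most one $I$, and does so with probability at most $(G/M)^{|U|}$. Averaging over the marks gives

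$$\mathbb ED_v^2\le4\sum_{|U|>k}(G/M)^{|U|}\hat f_v(U)^2\le4(GB/M)^k\sum_UB^{-|U|}\hat f_v(U)^2.$$

By Lemma 1, the expected total variation distance $\frac12\int\mathbb E|D_v|\,d\lambda$ is at most $2(GB/M)^{k/2}$.

(2) *One corridor.* Change the $k$ junctions from high to low one at a time. At each change, condition on the marks and wirings of the other junctions, which are independent of the current marks. Step 1 applies to the resulting channel. The expected distance between the messages from a high and a low corridor is thus at most $\eta$.

(3) *One client.* Idealize the demonstrations by forcing the first action to be $\sigma$ and following the expert afterwards. By (1), this changes the law of the client's input by at most $\eta+\zeta$, for each $(Y,b)$.

Within a corridor the bonus is a constant, so it does not affect the expert's choices. Consider the triple consisting of $\sigma$, the wiring of corridor $\sigma$, and the idealized demonstrations. Its law given $Y$ does not depend on $b$. Given $\sigma$, it is also independent of the marks of corridor $1-\sigma$.

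Condition on this triple and on the shared randomness. By Assumption 2, the message is now a channel of the kind treated in step 2, applied to corridor $1-\sigma$. That corridor is high for one value of $b$ and low for the other. Undoing the idealization, the client's message laws under $b=0$ and $b=1$ have expected distance at most $3\eta+2\zeta$.

(4) *Deployment.* Given $Y$, $b$ and the shared randomness, the messages are independent. Hence the joint law of $Y$, the shared randomness and all messages changes by at most $K(3\eta+2\zeta)\le1/5$ when $b$ is flipped.

With probability $1/2$ the fresh kernel is drawn with both corridors high. Conditional on this event and on $Y$, its law does not depend on $b$. The deployed first action then differs from $b$ with probability at least $(1-1/5)/2=2/5$, and this mistake costs at least $g$. The expected loss is at least $g/5$. ∎

**Theorem 1 (One-shot fusion is exponentially expensive).** Let $0<\delta<1/2$, $H\ge2$, and $H^{6/\delta}\le n\le2^{H/206}$. There is a shared structure with at most two actions per state and $d\le n^\delta$ for which the following holds. If a one-shot protocol has leakage $B\le n^{1-\delta}$ and

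$$Km\le\tfrac1{25}\,2^{\delta H/3300},$$

then $\mathrm{Gap}\ge H/412$ on some instance with deterministic kernels and the MaxEnt expert.

*Proof.* (1) *Size.* Use the serial layout. Let $M=2^q$ be the largest power of two with $4HM\le n$, and let $k=\lfloor H/(206q)\rfloor$. Then $k\ge1$, $kq\ge H/412$, and $M>n/(8H)$. Every trajectory reaches the sink after $1+205kq\le H$ steps. The number of state–action pairs is at most

$$4kM(\Delta+1)+24kq+3\le800kqM\le n.$$

(2) *Hiding.* Let $L=\lceil28n^{\delta/4}\rceil$, and let $G$ be the least power of two with $G\ge Lk^2$. Then $G\le n^{\delta/4}H^2/40$. Since $H^3\le n^{\delta/2}$,

$$\frac{GB}{M}\le\frac{H^3n^{-3\delta/4}}5\le\frac{n^{-\delta/4}}5,\qquad d=4kG\Delta+2\le4HG\le n^\delta .$$

Because $2k\,5^{-k/2}\le1$ and $n\ge2^q$, we may take $\eta=2^{-\delta kq/8}$.

(3) *Demonstrations.* Each corridor contains $2^{kq}$ trajectories. In a regular draw, a demonstration enters corridor $1-\sigma$ with probability at most $2^{kq}e^{-12kq}\le\eta$. We may take $\zeta=m\eta$, and then $K(3\eta+2\zeta)\le5Km\eta\le1/5$.

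(4) *Loss.* The expert's return equals $\ln Z_P(\theta^\star)$ minus its entropy, so it is within $(kq+1)\ln2$ of the optimum. By Lemma 3, the average of $\mathrm{Gap}$ over $(Y,b)$ is at least

$$12kq/5-(kq+1)\ln2\ge kq\ge H/412.$$

Some $(Y,b)$ attains this average. ∎

Theorem 1 covers every protocol that uploads local parameters with up to $n^{1-2\delta}$ bits per coordinate. In particular, it covers parameter averaging and barycentric fusion, for any local solver, ground metric, weights and regularization. It applies with $n$ polynomial in $H$, and its loss is a constant fraction of the largest possible return.

For optimal experts, the obstruction persists at logarithmic horizons and with arbitrarily many demonstrations.

**Theorem 2 (Unlimited demonstrations).** For all integers $k\ge2$ and $B\ge1$, there is a shared structure with at most two actions per state and

$$n=O\big(k^3B\log(kB)\big),\qquad H=O\big(\log(kB)\big),\qquad d=O\big(k^3\log(kB)\big)$$

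for which the following holds. For every $m$, every one-shot protocol with $B$-bit leakage and $K\le2^k/15$ has $\mathrm{Gap}\ge H/100$ on some instance with the optimal expert.

*Proof.* Use the parallel layout with $L=112$. Let $G$ be the least power of two with $G\ge Lk^2$, and let $M$ be the least power of two with $M\ge20GB$. Then $H=205q+2$, $n=O(kMq)$ and $d=O(kGq)$ are as claimed.

We may take $\eta=2^{-k}$. In a regular draw the optimal expert always enters corridor $\sigma$, so $\zeta=0$. Lemma 3 gives an average gap of at least $12q/5\ge H/100$. ∎

Taking $k=\Theta(\log n)$ shows that polynomially many clients need leakage $\Omega(n/\log^4n)$ each, even when $d$ and $H$ are polylogarithmic in $n$.

### 5.2 Matching Upper Bounds

**Theorem 3 (Guarantees for the two protocols).** Under Assumption 1, the following hold for every population.

(a) For deterministic kernels and the MaxEnt expert, contrastive fusion has

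$$\mathrm{Gap}=O\Big(He^{H}\sqrt{d\ln(2KH)/K}\Big).$$

(b) For arbitrary kernels and any expert policy, sampled-model fusion uses $O((N+H)\,n\log n)$ bits per client and has

$$\mathrm{Gap}\le2H\sqrt{d/K}+2H^3\sqrt{2\ln(2nH)/N}.$$

*Proof of (a).* (1) *Pairwise error.* Present $\tau_i$ and $\tau_i'$ in random order as $(\tau^0,\tau^1)$. Given $P_i$ and this pair, the probability that the first is the demonstration is the logistic function of $\theta^\star\cdot(\Phi(\tau^0)-\Phi(\tau^1))$. Thus $\hat\theta$ is a conditional maximum likelihood estimate.

Write $\mathsf h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. Let $E(\theta)$ be the expected value of $\mathsf h^2$ between the binary conditional laws under $\theta$ and $\theta^\star$. For fixed $\theta$, the square root of the sample likelihood ratio against $\theta^\star$ has mean $(1-E(\theta)/2)^K\le e^{-KE(\theta)/2}$.

Each log-likelihood is $2H$-Lipschitz in $\ell_\infty$. Take a net of $\Theta$ of radius $1/(2KH)$ and size $(2KH)^d$. The net point $\tilde\theta$ nearest to $\hat\theta$ has likelihood ratio at least $1/e$. Markov's inequality and a union bound give

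$$\Pr[E(\tilde\theta)\ge t]\le(2KH)^de^{1/2-Kt/2}.$$

The conditional laws under $\hat\theta$ and $\tilde\theta$ satisfy $\mathsf h^2\le\mathrm{KL}\le1/K$. Integrating the tail and using the triangle inequality gives $\mathbb E[E(\hat\theta)]=O(d\ln(2KH)/K)$.

(2) *Trajectory error.* Fix $P$, with trajectory set $\mathcal T$. Write $p=p_{\theta^\star,P}$ and $\hat p=p_{\hat\theta,P}$, with subscripts denoting evaluation at $\tau^0,\tau^1$. The ordered pair has probability $(p_0+p_1)/(2|\mathcal T|)$.

The squared distance between two unit vectors in the plane is at least their squared determinant. Also $\hat p\le e^{2H}/|\mathcal T|$. The contribution of $P$ to $E(\hat\theta)$ is therefore at least

$$\sum_{\tau^0,\tau^1}\frac{(\sqrt{p_0\hat p_1}-\sqrt{p_1\hat p_0})^2}{2|\mathcal T|(\hat p_0+\hat p_1)}\ge\frac{2-2\big(\sum_\tau\sqrt{p\hat p}\big)^2}{4e^{2H}}\ge\frac{\mathsf h^2(p,\hat p)}{4e^{2H}}.$$

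The returns differ by at most $H\|p-\hat p\|_1\le2H\,\mathsf h(p,\hat p)$. Jensen's inequality completes the proof. ∎

*Proof of (b).* (1) *Online learning.* We have $\|\psi_i\|_2\le2H$ and $\|\theta^\star\|_2^2\le d$. Expanding $\|\theta_{i+1}-\theta^\star\|_2^2$ and telescoping gives

$$\sum_{i=1}^K(\theta^\star-\theta_i)\cdot\psi_i\le\frac d{2\alpha}+2\alpha KH^2=2H\sqrt{dK}.\tag{2}$$

The vector $\theta_i$ is independent of client $i$, and $\tau_i'$ has the law of a rollout of $\pi_i$ in $P_i$. Hence $\mathrm{Gap}=K^{-1}\sum_i\mathbb E[\theta^\star\cdot\psi_i]$.

(2) *Planning error.* Condition on $\theta_i$ and $P_i$, and let $V_h$ be the optimal value functions for this pair. Put $\beta=\max_{s,a,h}|(\tilde P_i-P_i)V_h(s,a)|$. Since $|V_h|\le H$, Hoeffding's lemma gives $\mathbb E\beta\le H\sqrt{2\ln(2nH)/N}$.

By backward induction, the empirical and true optimal $Q$-functions differ by at most $H\beta$. Each action of $\pi_i$ thus loses at most $2H\beta$, so $\pi_i$ is $2H^2\beta$-optimal for $\theta_i$ in $P_i$. The expert cannot exceed the optimum, so $\mathbb E[\theta_i\cdot\psi_i]\le2H^2\,\mathbb E\beta$. Combining this with (2) proves the claim. ∎

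Consider the setting of Theorem 1 with fixed $\delta$, one demonstration per client, and target gap $H/500$. For every message length from $2H\lceil\log_2n\rceil$ to $n^{1-\delta}$, the required number of clients is $2^{\Theta(H)}$. At $n\cdot\mathrm{poly}(H,\log n)$ bits it falls to $O(d)$. In the setting of Theorem 2, the two bounds locate the threshold for polynomially many clients at $n$ bits, up to polylogarithmic factors.

### 5.3 A Few More Rounds

In a *$T$-round protocol*, clients speak simultaneously in each round and see all earlier messages. Message lengths are determined by the earlier transcript. Here the output is a vector $\hat\theta\in\mathbb R^d$, deployed either as $p_{\hat\theta,P}$ or as a uniformly random $\hat\theta$-optimal trajectory.

With many rounds, short messages suffice. Client $i$ can receive $\theta_i$, plan in its true kernel, and return only $\psi_i$. Inequality (2) then gives $\mathrm{Gap}\le2H\sqrt{d/K}$ after $K$ rounds. A constant number of rounds cannot achieve this.

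**Theorem 4 (Few rounds do not suffice).** Let $T\ge1$, $0<\delta<1/2$, $H\ge2$, $\Lambda=H^{1/(T+1)}/8$, and $H^{6/\delta}\le n\le2^\Lambda$. There is a shared structure with at most two actions per state and $d\le H$ for which the following holds. If each client in a $T$-round protocol sends at most $B\le n^{1-\delta}$ bits in total and $Km\le2^{\delta\Lambda/8}/12$, then $\mathrm{Gap}\ge1$ on some instance with deterministic kernels and the MaxEnt expert.

*Proof.* (1) *Construction.* Let $M=2^q$ be the largest power of two with $H^2M\le n$. Put

$$k=\lfloor\Lambda/q\rfloor,\qquad r=kq,\qquad g=10Tr,\qquad w=3gr^{T-1}.$$

Then $r\ge\max(2,\Lambda/2)$ and $2rw=60Tr^{T+1}\le H$.

The feature directions are $e_0$ and $e_{j,i}$ for $j\in[T+1]$ and $i\in[r]$. Draw independent uniform *keys* $y^1,\dots,y^{T+1}\in\{\pm1\}^r$. Set $\theta^\star_0=1$ and $\theta^\star_{j,i}=y_i^j$.

Read $z\in\{\pm1\}^r$ as $k$ addresses $z[1],\dots,z[k]\in[M]$. For $x\in\{\pm1\}^{k\times M}$, define $F_x(z)=\prod_tx_{t,z[t]}$. The population is uniform over the following $Tr+2$ types. Each offers one safe trajectory and one or more risky ones, with these feature sums.

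| Type | Safe | Risky |
|---|---|---|
| reference | $ge_0$ | $0$ |
| initial | $w\sum_ly^1_le_{1,l}$ | $(wr-g)e_0$ |
| $(j,i)\in[T]\times[r]$ | $(w(r-1)+g)e_0$ | $w\sum_lz_le_{j,l}-wF_x(z)e_{j+1,i}$, for each $z$ |

In type $(j,i)$, which we say has *level* $j$, the private array $x$ is uniform subject to $F_x(y^j)=y^{j+1}_i$.

To realize the risky trajectories, use $k$ consecutive depth-$q$ trees. The choice of bit $z_l$ is followed by $w$ states with feature $z_le_{j,l}$. Two copies of each tree store the running product, which the private transitions between trees update. The remaining terms use a chain of length $w$ for each $\pm e_{j,i}$ and one chain of length $H$ for $e_0$, entered at the appropriate position. Every trajectory reaches the sink within $1+r(w+1)+w\le H$ steps. There are at most $10THM\le n$ state–action pairs.

Under $\theta^\star$, a risky trajectory of type $(j,i)$ pays $w(r-1)$ if $z=y^j$, and at most $w(r-2)+w$ otherwise. So in every type the safe trajectory wins by at least $g$. The expert takes a risky trajectory with probability at most $2^re^{-g}\le2^{-r}$, and loses at most $2^rge^{-g}\le1/4$ against the optimum.

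(2) *A good reward reveals the last key.* Suppose $\hat\theta$ strictly prefers the safe trajectory in every type. The reference type gives $\hat\theta_0>0$. Define

$$u_{j,i}=1-y^j_i\hat\theta_{j,i}/\hat\theta_0,\qquad U_j=\sum_iu_{j,i},\qquad\kappa=g/w.$$

The initial type gives $U_1<\kappa$. Comparing with $z=y^j$ in type $(j,i)$ gives $u_{j+1,i}<U_j+\kappa$. Since $r\ge2$, induction yields $U_j+\kappa<(3r^{j-1}-1)\kappa$. Hence $u_{T+1,i}<1$ for all $i$, which means that the signs of $\hat\theta_{T+1,\cdot}$ equal $y^{T+1}$.

The comparisons just used do not depend on $x$. If the signs are not all correct, one comparison fails, and throughout that type the deployed trajectory is risky with probability at least $1/2$. The loss against the optimum is then at least $g/(2(Tr+2))\ge5/2$. It remains to show that the signs are all correct with probability at most $1/2$, since the average gap is then at least $5/4-1/4=1$.

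(3) *Hybrid experiments.* Replace all demonstrations by safe ones, at a total variation cost of at most $Km2^{-r}$. Fix the clients' types and all random coins.

For $1\le j\le T+1$, let $\mathbb P_j$ be the experiment in which clients of level at least $j$ receive an unconstrained uniform $x$. Then $\mathbb P_{T+1}$ is the real experiment with safe demonstrations. Let $\Pi_j$ be the transcript of the first $j$ rounds. Let $\epsilon_j$ be the total variation distance between the laws of $(\text{keys},\Pi_j)$ under $\mathbb P_j$ and $\mathbb P_{j+1}$, and set $\epsilon_0=0$.

The inputs consistent with a transcript form a product set. For a client $c$ of type $(j,i_c)$, let $A_c$ be its factor for $\Pi_j$, and let $a_c$ be the mean of $F_x(y^j)$ over $x\in A_c$. The constrained law of $x$ has density $1+y^{j+1}_{i_c}F_x(y^j)$. The likelihood ratio of $(\text{keys},\Pi_j)$ under $\mathbb P_{j+1}$ against $\mathbb P_j$ is therefore $\prod_c(1+y^{j+1}_{i_c}a_c)$, taken over clients of level $j$. It follows that

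$$\epsilon_j\le\mathbb E_{\mathbb P_j}\min\Big\{1,\sum_c|a_c|\Big\}.\tag{3}$$

(4) *Each round unlocks at most one key.* Let $j\ge2$. The integrand of (3) is determined by the keys, $\Pi_{j-1}$, and the level-$j$ inputs. Given the keys and $\Pi_{j-1}$, these inputs are uniform on the same product set under $\mathbb P_j$ and $\mathbb P_{j-1}$. Replacing $\mathbb P_j$ by $\mathbb P_{j-1}$ in (3) thus costs at most $\epsilon_{j-1}$.

Under $\mathbb P_{j-1}$, the key $y^j$ is independent of all inputs. Fix every input except that of client $c$. Its possible sets $A_c$ partition the cube into at most $2^B$ cells. Lemma 1, applied to the indicators of these cells, gives

$$\mathbb E|a_c|\le\sum_A\Big(M^{-k}\sum_{|U|=k}\widehat{\mathbf 1_A}(U)^2\Big)^{1/2}\le2(B/M)^{k/2}\le2\cdot2^{-\delta r/4}.$$

The last step uses $B/M\le2H^2n^{-\delta}\le n^{-\delta/2}$. For $j=1$, the same bound holds directly under $\mathbb P_1$, because $A_c$ depends only on the client's own input.

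Summing over levels gives $\epsilon_T\le2K2^{-\delta r/4}$. Under $\mathbb P_T$, the transcript is independent of $y^{T+1}$. The signs are therefore all correct with probability at most

$$2^{-r}+2K2^{-\delta r/4}+Km2^{-r}\le\tfrac14+\tfrac16+\tfrac1{12}=\tfrac12.\qquad∎$$

For fixed $\delta$ and $n=\lceil H^{6/\delta}\rceil$, learning from polynomially many demonstrations thus requires $\Omega(\log H/\log\log H)$ rounds.

## 6. Discussion

The information needed for transfer can be lost before aggregation begins, so changing the server's geometry cannot restore it. A general polynomial guarantee for one-shot fusion must allow nearly $n$ bits of leakage per client or restrict the population. The local accuracy assumption of Millard and Baheri (2026) is one such restriction, and our results do not contradict their bounds or experiments.

The lower bounds are worst-case and asymptotic, with unoptimized constants. They do not predict performance on small benchmarks. They also do not cover cryptographic protocols that exchange long encrypted messages. Theorem 3(a) is proved only for deterministic dynamics, and we do not know whether the exponent $1/(T+1)$ in Theorem 4 is optimal for $T\ge2$.

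## 7. Conclusion

One-shot federated IRL has a threshold at the size of the state–action space. With about $n$ bits per client, polynomially many clients learn a transferable reward under arbitrary heterogeneity. With $n^{1-\delta}$ bits, MaxEnt IRL in deterministic environments takes $2^{\Theta(H)}$ demonstrations, whichever fusion rule is used. Natural next steps are to determine the exact value of each additional round and to identify populations that exclude the confound exploited here.
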